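\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,algorithm,algorithmic}
\usepackage[colorlinks,linkcolor=red,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}
\newcommand{\cS}{\mathcal S}
\newcommand{\cA}{\mathcal A}
\newcommand{\cM}{\mathcal M}
\newcommand{\cU}{\mathcal U}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cK}{\mathcal K}
\newcommand{\cO}{\mathcal O}
\newcommand{\tO}{\widetilde{\mathcal O}}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\RR}{\mathbb R}
\newcommand{\tm}{t_{\rm mix}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
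\newcommand{\eapp}{\epsilon_{\rm app}}
\newcommand{\elin}{\epsilon_{\rm lin}}
\DeclareMathOperator{\osc}{osc}

\begin{document}

\title{Variance-Constrained Actor-Critic: Global Optimality at a Near-Optimal Rate, With or Without a Saddle Point}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the maximization of long-run average reward under an upper bound on the long-run variance, on general state spaces and with neural network critics. Zhong et al.\ state an $\cO(1/\sqrt K)$ rate for this nonconvex problem, for averages over $K$ iterates and assuming that the Lagrangian has a saddle point. We give an actor-critic method that returns a single stationary policy. When a saddle point exists, its optimality gap and constraint violation after $K$ policy evaluations are $\exp(-\Omega(\sqrt K))$. In every uniformly mixing decision process, the same rate holds without a saddle point for almost every feasible variance threshold, and the rate $\tO(1/K^2)$ holds for every feasible threshold. All three statements follow from one bound: accuracy $\epsilon$ takes $\tO(1+\sqrt{\min\{L,1/\epsilon\}})$ evaluations, where $L$ measures the sensitivity of the optimal value to the threshold. We prove a lower bound that matches this up to logarithmic factors, and we show that the critics can be trained along one trajectory. We also show that the earlier primal-dual iteration can stay away from the optimum even with exact evaluations, so a change of algorithm is needed.
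\end{abstract}

\section{Introduction}

A policy with a high average reward may deliver that reward very unevenly. The classical remedy is to maximize the long-run average reward $\rho(\pi)$ only among policies whose long-run variance $\Lambda(\pi)$ is at most a threshold $\alpha$. An ordinary constrained Markov decision process (MDP) is a linear program in the stationary distribution. The variance, however, is a concave function of that distribution. The feasible set is therefore nonconvex, and it may be disconnected.

Zhong, Deng, Fang, Yang, Wang and Li \cite{zhong} brought this problem to deep reinforcement learning. Their algorithm, VARAC, updates a policy, a Lagrange multiplier and a Fenchel dual variable, and evaluates one policy per iteration. Assuming a saddle point, they state that the duality gap averaged over $K$ iterations is $\cO(1/\sqrt K)$. Adding the Slater condition, they state the same rate for the averaged optimality gap and constraint violation.

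Three questions remain. Can the rate be improved? Can the saddle point assumption be dropped? Can one find a single policy that meets both bounds? We answer all three positively, and we determine the number of policy evaluations needed up to logarithmic factors.

\subsection{Motivating Applications}

In portfolio management, the threshold $\alpha$ is fixed by a mandate and cannot be tuned to suit an algorithm. This matters because, in a finite MDP, only finitely many thresholds that lower the optimal value admit a saddle point (Section~\ref{sec:form}). In robotics, one controller is deployed at the end of training. Bounds on the mean reward and the mean variance of $K$ controllers do not imply that any one of them is both useful and safe.

\subsection{Major Contribution}

We propose the frontier-search actor-critic (FSAC) algorithm. Let $v(\alpha)$ be the optimal value, and let $L=\sup_{x>0}(v(\alpha+x)-v(\alpha))/x$, which may be infinite. Theorem~\ref{thm:main} shows that FSAC finds one stationary policy with optimality gap and constraint violation at most $\epsilon$ using
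\[
\cO\Bigl(\log^2(1/\epsilon)+\sqrt{\min\{L,1/\epsilon\}}\,\log^{3/2}(1/\epsilon)\Bigr)
\]
policy evaluations. The hidden constant depends only on the mixing time and the number of actions. The algorithm does not know $L$, and it tolerates root-mean-square critic errors proportional to $\epsilon$. In terms of the total number $K$ of evaluations, the rates are as follows.

\begin{center}
\begin{tabular}{lcc}
\hline
Threshold $\alpha$ & Stated in \cite{zhong} (averages) & FSAC (one policy)\\
\hline
admits a saddle point & $\cO(K^{-1/2})$ & $\exp(-\Omega(\sqrt K))$\\
almost every feasible value & none & $\exp(-\Omega(\sqrt K))$\\
every feasible value & none & $\tO(K^{-2})$\\
\hline
\end{tabular}
\end{center}

Theorem~\ref{thm:lower} shows that the dependence on $\sqrt{\min\{L,1/\epsilon\}}$, and with it the rate $K^{-2}$, is optimal up to logarithms among algorithms that see the transitions only through policy evaluations. Proposition~\ref{prop:trap} shows that the error-free version of VARAC does not have the guarantee stated in \cite{zhong}. None of our proofs uses the results of that paper.

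The main idea is to walk along the Pareto frontier of the first two moments of the reward, starting from the end with the largest mean. A two-point test shows when a whole piece of the frontier is infeasible. We prove that, when $L$ is finite, this test can fail only a few times at each scale.

\subsection{Related Work}

The long-run variance criterion goes back to \cite{filar,sobel}. For finite MDPs with a known model, \cite{brazdil} approximates mean-variance trade-offs in pseudo-polynomial time. The closest algorithm to ours is that of Xia and Ma \cite{xia}. They solve the variance-\emph{penalized} problem globally by solving ordinary MDPs exactly and discarding intervals of candidate means, and their bound on the number of solves is linear in the number of deterministic policies. Without a saddle point, the penalized problem need not recover the constrained optimum. The actor-critic methods of \cite{prashanth,xie,panda} for variance criteria come with local or stationary-point guarantees.

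For constraints that are linear in the occupancy measure, linear convergence is known in the discounted case \cite{gladin}, and order-optimal sample complexity is known for average reward with neural critics \cite{naskar}. These results rest on strong duality. For risk-neutral average-reward MDPs, \cite{arda} proves linear convergence of policy mirror descent under a bound on the distribution mismatch.

Several of our tools are adapted from other work. Refining a convex curve adaptively by chords and tangents is the sandwich method \cite{rote}. Locating the first root of a function with quadratic minorants appears in \cite{sergeyev}. Finiteness of $L$ is the calmness condition of nonlinear programming \cite{burke}. Our risk-neutral subroutine stores past critics as in \cite{politex}, lowers the temperature as in \cite{homotopy}, and corrects the temperature in the manner of AdaHedge \cite{adahedge}. We analyze it in full because the search needs a Bellman-residual guarantee under mean-square critic errors. The information argument in the lower bound comes from adaptive sensing \cite{acd}.

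\medskip
\noindent{\bf Paper Organization.} Section~\ref{sec:back} sets up the problem and Section~\ref{sec:alg} describes FSAC. Section~\ref{sec:theory} contains the upper and lower bounds. Section~\ref{sec:linear} treats linear critics, and Section~\ref{sec:con} concludes.

\medskip
\noindent{\bf Notations.} We write $\mu(f)=\int f\,d\mu$, and $\la\cdot,\cdot\ra$ is the inner product over actions. For a function $F(s,a)$, we regard $\max F=\max_aF(\cdot,a)$, $\osc F=\max_aF(\cdot,a)-\min_aF(\cdot,a)$ and $\la\pi,F\ra$ as functions of the state. Total variation distance takes values in $[0,1]$. The notation $\tO$ omits logarithmic factors. All functions and policies are measurable.

\section{Background}\label{sec:back}

\noindent{\bf Markov Decision Process.} The state space $\cS$ is a measurable space, the action space $\cA$ is finite with $|\cA|\ge2$, and $P(\cdot\,|\,s,a)$ is the transition kernel. The reward $r(s,a)$ is bounded. An affine change of the reward preserves the form of the problem, so we take $r\in[0,1]$. Policies are stationary and may be randomized. A policy $\pi$ has state kernel $P_\pi$, stationary state distribution $\nu_\pi$ and stationary state-action distribution $\sigma_\pi$. For the uniform policy $\pi_0$ we write $\nu_0$ and $\sigma_0$. We set $Ph(s,a)=\int h\,dP(\cdot\,|\,s,a)$.

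\medskip
\noindent{\bf Average Reward Setting.} As in \cite{zhong}, let $\rho(\pi)=\sigma_\pi(r)$, $\eta(\pi)=\sigma_\pi(r^2)$ and $\Lambda(\pi)=\eta(\pi)-\rho(\pi)^2$. With $r_t=r(s_t,a_t)$, the two differential action-value functions are
\[
Q^\pi(s,a)=\sum_{t\ge0}\EE_\pi[r_t-\rho(\pi)\,|\,s,a],\qquad
W^\pi(s,a)=\sum_{t\ge0}\EE_\pi[r_t^2-\eta(\pi)\,|\,s,a],
\]
where we condition on $(s_0,a_0)=(s,a)$. One \emph{policy evaluation} returns estimates $(\bar\rho,\bar\eta,\bar Q,\bar W)$ of $(\rho(\pi),\eta(\pi),Q^\pi,W^\pi)$ for one policy $\pi$.

\medskip
\noindent{\bf Variance-Constrained Problem.} A policy is feasible if $\Lambda(\pi)\le\alpha$, and $\alpha$ is feasible if such a policy exists. We define the optimal value and its sensitivity by
\begin{equation}\label{eq:problem}
v(\alpha)=\sup\{\rho(\pi):\Lambda(\pi)\le\alpha\},\qquad
L_\epsilon=L_\epsilon(\alpha)=\sup_{x\ge\epsilon}\frac{v(\alpha+x)-v(\alpha)}{x},
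\end{equation}
and put $L=L(\alpha)=\sup_{\epsilon>0}L_\epsilon$. Setting $v=0$ at infeasible thresholds makes $v:\RR\to[0,1]$ nondecreasing. Clearly $L_\epsilon\le\min\{L,1/\epsilon\}$.

\medskip
\noindent{\bf Deep Neural Networks.} Critics are taken from a class $\cU=\{u_\theta:\theta\in\Theta\}$ of functions on $\cS\times\cA$ with $|u_\theta|\le B$, where $\Theta$ is compact and convex. The main example is the ReLU class of \cite{zhong}, to which we add an output bias. The pair $(s,a)$ is embedded as a unit vector $x^{(0)}\in\RR^d$, and
\[
x^{(h)}=m^{-1/2}\max\{0,W_h^\top x^{(h-1)}\}\in\RR^m\quad(1\le h\le H),\qquad u_\theta(s,a)=b^\top x^{(H)}+b_0 .
\]
The vector $b$ consists of independent random signs and is not trained. Each $W_h$ starts with independent standard Gaussian entries and stays within Frobenius distance $R$ of its initial value. The bias ranges over $[-B/2,B/2]$, where $B/2$ bounds the output without bias.

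\section{Algorithm}\label{sec:alg}

\subsection{Problem Formulation}\label{sec:form}

The Lagrangian used in \cite{zhong} can be written as
\[
\cL(\lambda,\pi,y)=\rho(\pi)-\lambda\bigl(\Lambda(\pi)+(\rho(\pi)-y)^2-\alpha\bigr).
\]
A saddle point is a triple $(\lambda^*,\pi^*,y^*)$ with $\lambda^*\ge0$ such that
\begin{equation}\label{eq:saddle}
\cL(\lambda^*,\pi,y)\le\cL(\lambda^*,\pi^*,y^*)\le\cL(\lambda,\pi^*,y^*)\qquad\text{for all }\lambda\ge0,\ \pi,\ y .
\end{equation}
We depart from this formulation for two reasons.

First, saddle points are scarce. In a finite unichain MDP, the pairs $(\rho(\pi),\eta(\pi))$ fill a polygon. If $\lambda^*>0$, the function $\rho+\lambda^*\rho^2-\lambda^*\eta$ is strictly convex or strictly monotone on every segment, so it is maximized only at vertices. Then \eqref{eq:saddle} forces $\alpha$ to be the variance at one of the finitely many vertices. If $\lambda^*=0$, the constraint does not lower the optimal value.

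Second, the primal-dual iteration can fail even when a saddle point exists. With all estimation and network errors set to zero, VARAC starts from $\pi_0$ and iterates
\begin{equation}\label{eq:varac}
\begin{aligned}
\pi_{k+1}&\propto\pi_k\exp\Bigl(\frac{(1+2\lambda_k\rho(\pi_k))Q^{\pi_k}-\lambda_kW^{\pi_k}}{\beta_1\sqrt K}\Bigr),\\
\lambda_{k+1}&=\Pi_{[0,N]}\Bigl(\lambda_k+\frac{\Lambda(\pi_k)-\alpha}{2\beta_2\sqrt K}\Bigr),
\end{aligned}
\end{equation}
where $\beta_1,\beta_2>0$ are constants and $\Pi$ denotes projection.

\begin{proposition}\label{prop:trap}
For any $\beta_1,\beta_2>0$, there is a two-state MDP with $\alpha=1/20$ that has a saddle point and a policy of variance zero, and on which \eqref{eq:varac} satisfies
\[
v(\alpha)-\rho(\pi_k)\ge2/3,\qquad\Lambda(\pi_k)-\alpha\ge1/21
\]
for all $k\ge0$, $K\ge1$, $N\ge3$ and $\lambda_0\in[0,N]$.
\end{proposition}

The proof is in Appendix~\ref{app:trap}. The discrepancy with \cite{zhong} comes from a sign in its Section~4.4. The factor $y^*-\bar y_k$ in the one-step descent lemma for $\pi$ becomes $\bar y_k-y^*$ when that lemma is applied. As a result, a nonnegative multiple of $(\rho(\pi^*)-\rho(\pi_k))^2$ is dropped from an upper bound.

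We work instead with a family of risk-neutral problems. For a weight $w\in[0,1]$, let
\[
g_w=(1-w)r-wr^2,\qquad z(\pi)=\rho(\pi)+\eta(\pi),\qquad J_w(\pi)=\sigma_\pi(g_w)=\rho(\pi)-wz(\pi).
\]
In these coordinates,
\begin{equation}\label{eq:phi}
\Lambda(\pi)=z(\pi)-\phi(\rho(\pi)),\qquad\phi(\rho)=\rho+\rho^2,
\end{equation}
and $\phi$ is increasing, convex and $3$-Lipschitz on $[0,1]$. As $w$ grows from $0$ to $1$, the maximizers of $J_w$ move from the largest mean to the smallest second moment. We look for the first feasible point along this path.

\subsection{FSAC Algorithm}

The inputs are $\alpha$, an accuracy $\epsilon\in(0,1)$, and the mixing time bound $\tm$ of Assumption~\ref{as:mix} below. We set
\begin{equation}\label{eq:param}
\ell=\max\{1,\log|\cA|\},\quad \delta=\frac\epsilon{30},\quad \zeta=\frac{\delta}{700\,\tm},\quad \iota=\log\frac1\zeta,\quad \gamma=\frac1{2^{15}\ell\,\tm^2}.
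\end{equation}
We have not tried to optimize the numerical constants.

\medskip
\noindent{\bf Actor Update: (i) $\pi$-Update Step.} The routine $\mathrm{Solve}(w)$ keeps an energy $f_k(s,a)$ and a state-dependent temperature $\tau_k(s)$, with $f_0=0$ and $\tau_0=1/\ell$. At step $k$ it evaluates the policy $\pi_k\propto\exp(f_k/\tau_k)$ and sets
\begin{equation}\label{eq:actor}
\begin{gathered}
\bar G_k=(1-w)\bar Q_k-w\bar W_k,\qquad D_k=\osc(\bar G_k-f_k),\qquad b_k=\min\{\gamma D_k,\ \gamma^2D_k^2/\tau_k\},\\
f_{k+1}=(1-\gamma)f_k+\gamma\bar G_k,\qquad \tau_{k+1}=(1-\gamma/2)\tau_k+b_k/\ell .
\end{gathered}
\end{equation}
It stops after evaluating $\pi_k$ for $k=\lceil4\iota/\gamma\rceil$ and returns that policy. To act at a state, one runs \eqref{eq:actor} at that state on the stored critics. No actor network is fitted.

\medskip
\noindent{\bf (ii) $w$-Update Step.} A \emph{node} $x$ consists of a weight $w_x$, a policy $\pi_x$, and the critic's estimates $\rho_x,\eta_x$ for that policy. The output of $\mathrm{Solve}(w)$ is recorded as a node of weight $w$. Define
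\[
z_x=\rho_x+\eta_x,\quad\Lambda_x=\eta_x-\rho_x^2,\quad e_x=\Lambda_x-\alpha-3\delta,\quad S(x,x')=(w_{x'}-w_x)(z_x-z_{x'}).
\]
A node is \emph{accepted} if $e_x\le24\delta$ and \emph{rejected} otherwise. The search advances from a rejected node $x$ to a rejected node $x'$ when $3S(x,x')\le e_x$. When it cannot advance, it halves the interval of weights.

\medskip
\noindent{\bf (iii) Interpolation Step.} The maximizer of $J_w$ may jump as $w$ varies. Once the interval is short, we therefore mix the two end policies state by state and bisect on the mixing coefficient.

\medskip
\noindent{\bf Critic Update.} Any sufficiently accurate critic may be used. Here is one that runs along a single trajectory. Fix a batch size $T$ and $p\in(0,1/4)$, and let $n=1+\tm\lceil\log_4(3\tm T/p)\rceil$. To evaluate $\pi$, we run $T$ consecutive blocks. In each block we follow $\pi_0$ for $n$ steps and reach a state $s$. We then draw $a$ uniformly and continue with $\pi$, observing rewards $r_0=r(s,a),r_1,\dots,r_{2n-1}$. We record
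\[
Y=\sum_{t<n}(r_t-r_{t+n}),\qquad Y'=\sum_{t<n}(r_t^2-r_{t+n}^2).
\]
The estimates $\bar\rho$ and $\bar\eta$ are the averages of $r_{2n-1}$ and $r_{2n-1}^2$ over the blocks. We obtain $\bar Q$ and $\bar W$ by regressing $Y$ and $Y'$ on $(s,a)$ over $\cU$, as specified in Section~\ref{sec:comp}, and clipping the results to $[-3\tm,3\tm]$.

\begin{algorithm}[ht]
\caption{Frontier-Search Actor-Critic (FSAC)}\label{alg}
\begin{algorithmic}[1]
\STATE $x\leftarrow\mathrm{Solve}(0)$; if $x$ is accepted, return $\pi_x$
\STATE Create a stack containing $\mathrm{Solve}(1)$
\LOOP
\STATE $x'\leftarrow$ top of the stack
\IF{$x'$ is rejected and $3S(x,x')\le e_x$}
\STATE \emph{Advance:} pop $x'$ and set $x\leftarrow x'$
\ELSIF{$w_{x'}-w_x>\zeta$}
\STATE \emph{Split:} push $\mathrm{Solve}((w_x+w_{x'})/2)$
\ELSE
\STATE Leave the loop
\ENDIF
\ENDLOOP
\STATE Write $\pi^q=(1-q)\pi_x+q\pi_{x'}$, and set $q_-\leftarrow0$, $q_+\leftarrow1$
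\WHILE{$q_+-q_->\zeta$}
\STATE Evaluate $\pi^q$ for $q=(q_-+q_+)/2$ and record it as a node of weight $w_x$
\STATE If this node is accepted, set $q_+\leftarrow q$; otherwise set $q_-\leftarrow q$
\ENDWHILE
\STATE Return $\pi^{q_+}$
\end{algorithmic}
\end{algorithm}

\section{Theoretical Results}\label{sec:theory}

We make one assumption on the MDP.

\begin{assumption}[Uniform Mixing]\label{as:mix}
There is an integer $\tm\ge1$ such that $\|P_\pi^{\tm}(s,\cdot)-P_\pi^{\tm}(s',\cdot)\|_{\rm TV}\le1/4$ for all $\pi$, $s$ and $s'$.
\end{assumption}

Since the Dobrushin coefficient is submultiplicative, $\nu_\pi$ exists and is unique, and
\begin{equation}\label{eq:mix}
\|\mu P_\pi^t-\mu'P_\pi^t\|_{\rm TV}\le4^{-\lfloor t/\tm\rfloor},\qquad |Q^\pi|,\,|W^\pi|\le1+\tfrac43\tm\le3\tm
\end{equation}
for all distributions $\mu,\mu'$. In place of Assumption~\ref{as:mix}, \cite{zhong} assumes a compact state space and an $L^2$ contraction for each policy. For continuous kernels, and in particular for finite state spaces, that condition implies ours.

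\begin{proposition}\label{prop:mix}
Let $\cS$ be a compact metric space, and let $P(\cdot\,|\,s,a)$ be continuous in $s$ in total variation. Suppose that each policy $\pi$ has a unique stationary distribution, and that $P_\pi$ has norm $\beta_\pi<1$ on the mean-zero functions in $L^2(\nu_\pi)$. Then Assumption~\ref{as:mix} holds.
\end{proposition}

The proof is in Appendix~\ref{app:mix}. We measure critic errors in mean square. Let $\cM$ be the set of measures
\[
2^{-t/\tm}\,\nu_\pi P_{\pi^{(1)}}\cdots P_{\pi^{(t)}},\qquad t\ge0,
\]
over all choices of the policies. Put $\|f\|_*=\sup_{\mu\in\cM}\mu(f^2)^{1/2}$ for functions of the state, and $\|F\|_*=\|\max|F|\|_*$ for functions of $(s,a)$. This seminorm is at most the supremum norm.

\begin{definition}\label{def:acc}
An evaluation of $\pi$ is \emph{accurate} if $\bar\rho,\bar\eta\in[0,1]$, the functions $\bar Q,\bar W$ are bounded, and
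\[
|\bar\rho-\rho(\pi)|,\quad|\bar\eta-\eta(\pi)|,\quad\|\bar Q-Q^\pi\|_*,\quad\|\bar W-W^\pi\|_*\ \le\ \zeta .
\]
\end{definition}

Sections~\ref{sec:est} and~\ref{sec:comp} show how to obtain accurate evaluations, with proofs in Appendix~\ref{app:critic}. The proof of the main theorem uses the critic only through Definition~\ref{def:acc}.

\subsection{Estimation Errors}\label{sec:est}

\begin{lemma}[Estimation Errors]\label{lem:est}
Given the past, the $T$ blocks of an evaluation can be coupled, with failure probability at most $p$, to independent blocks in which $(s,a)\sim\sigma_0$. For the independent blocks, $\EE[Y\,|\,s,a]$ and $\EE[Y'\,|\,s,a]$ are within $1/T$ of $Q^\pi(s,a)$ and $W^\pi(s,a)$. Moreover, with probability at least $1-p$,
\[
|\bar\rho-\rho(\pi)|,\ |\bar\eta-\eta(\pi)|\le1/T+\sqrt{\log(4/p)/(2T)} .
\]
\end{lemma}

\subsection{Computation Errors}\label{sec:comp}

Let $\bar B=B+n$. Let $\eapp$ be the supremum over $\pi$ of the $L^2(\sigma_0)$ distances from $Q^\pi$ and $W^\pi$ to $\cU$. The Bellman closedness assumed in \cite{zhong} gives $\eapp=0$. Indeed, by \eqref{eq:mix} the Bellman iterates of any network converge uniformly to $Q^\pi$ plus a constant of size at most $B/2$, which the output bias removes. The same holds for $W^\pi$.

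We consider two ways to carry out the regression. For \emph{least squares}, we minimize the empirical squared loss over $\cU$, and we let $\cN$ be the size of a $1/T$-net of $\cU$ in the supremum norm. For \emph{stochastic gradient descent} (SGD), let $D$ be the diameter of $\Theta$, and suppose that
\[
\|\nabla u_\theta\|_2\le G,\qquad|u_{\theta'}-u_\theta-\nabla u_\theta^\top(\theta'-\theta)|\le\elin
\]
for all $\theta,\theta'\in\Theta$ and all inputs. We make one pass of projected SGD on the loss $\frac12(u_\theta(s,a)-Y)^2$ with stepsize $D/(\bar BG\sqrt T)$, and we average the parameters.

\begin{lemma}[Critic Error]\label{lem:critic}
For the independent blocks, with probability at least $1-p$,
\[
\sigma_0\bigl((\bar Q-Q^\pi)^2\bigr)=
\begin{cases}
\cO\bigl(\eapp^2+\bar B^2\log(\cN/p)/T\bigr)&\text{for least squares},\\[2pt]
\cO\bigl(\eapp^2+\bar B\elin+\bar B(DG+\bar B)\sqrt{\log(1/p)/T}\bigr)&\text{for SGD}.
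\end{cases}
\]
The same statement holds for $\bar W-W^\pi$.
\end{lemma}

For the networks of Section~\ref{sec:back}, we quote \cite[Lemmas E.2 and E.3]{fu}, which build on \cite{gao}. Fix $d,H,R$. For large $m$, with probability $1-\exp(-\Omega(m^{2/3}))$ over the initialization $\theta_0$, the following holds uniformly over $\theta\in\Theta$ and all inputs. The gradient has norm $\cO(1)$, and both $\|\nabla u_\theta-\nabla u_{\theta_0}\|_2$ and the distance from $u_\theta$ to its linearization at $\theta_0$ are $\cO(m^{-1/6}\sqrt{\log m})$. Appendix~\ref{app:critic} shows that $B=\cO(\sqrt{\log m})$ with probability tending to one. Hence $DG=\tO(1)$ and $\elin=\tO(m^{-1/6})$, so the term $\bar B\elin$ vanishes as the width grows.

It remains to pass from $L^2(\sigma_0)$ to $\|\cdot\|_*$. Let $C_0\in[1,\infty]$ be the least constant with $\mu\le C_0\nu_0$ for all $\mu\in\cM$, and set
\begin{equation}\label{eq:Gamma}
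\Gamma=\min\bigl\{|\cA|C_0,\ 2|\cA|^{2j_0\tm+1}\bigr\},\qquad j_0=\lceil\log_2(72\tm^2/\zeta^2)\rceil .
\end{equation}
For fixed $\tm$ and $|\cA|$, the quantity $\Gamma$ is at most polynomial in $1/\epsilon$, even when $C_0=\infty$.

\begin{lemma}[Change of Measure]\label{lem:cover}
If $|F|\le6\tm$ and $\sigma_0(F^2)\le\zeta^2/\Gamma$, then $\|F\|_*\le\zeta$.
\end{lemma}

\subsection{Error Propagation}\label{sec:prop}

Two policies can both be nearly optimal for $J_w$ while their statewise mixture is poor, because each may behave badly in states that only the other visits. The interpolation step therefore needs a stronger property than near-optimality.

\begin{definition}
A policy $\pi$ is \emph{$(w,\Delta)$-certified} if there are a bounded function $h$ and a constant $c$ such that $F=g_w+Ph-c$ satisfies
\[
\|\max F-h\|_*\le\Delta,\qquad\|\la\pi,F\ra-h\|_*\le\Delta .
\]
\end{definition}

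By stationarity, $J_w(\pi')-c=\nu_{\pi'}(\la\pi',F\ra-h)$ for every policy $\pi'$. Since $\nu_{\pi'}\in\cM$, the right side is at most $\Delta$, and it is at least $-\Delta$ when $\pi'=\pi$. A $(w,\Delta)$-certified policy $\pi$ thus satisfies
\begin{equation}\label{eq:cert}
\sup_{\pi'}J_w(\pi')\le J_w(\pi)+2\Delta .
\end{equation}

\begin{lemma}[Error Propagation]\label{lem:solve}
If its evaluations are accurate, $\mathrm{Solve}(w)$ returns a $(w,12\zeta)$-certified policy.
\end{lemma}

\begin{lemma}[Interpolation]\label{lem:interp}
If $\pi^-$ and $\pi^+$ are $(w,\Delta)$-certified, then $(1-q)\pi^-+q\pi^+$ is $(w,23\tm\Delta)$-certified for every $q\in[0,1]$.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app:prop}.

\subsection{Global Convergence of FSAC}

\begin{theorem}[Global Convergence]\label{thm:main}
Suppose that Assumption~\ref{as:mix} holds, that $\alpha$ is feasible, and that all evaluations are accurate. Then Algorithm~\ref{alg} stops after at most
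\begin{equation}\label{eq:K}
K=\cO\Bigl(\tm^2\,\ell\,\bigl(\iota^2+\sqrt{L_\epsilon}\,\iota^{3/2}\bigr)\Bigr),\qquad\iota=\cO\bigl(\log(2\tm/\epsilon)\bigr),
\end{equation}
policy evaluations, where the hidden constants are absolute. It returns a stationary policy $\widehat\pi$ with
\[
\rho(\widehat\pi)\ge v(\alpha)-\epsilon,\qquad\Lambda(\widehat\pi)\le\alpha+\epsilon .
\]
\end{theorem}

The proof rests on three lemmas, all under the hypotheses of the theorem. The first says that every node supplies an approximate supporting line of the frontier.

\begin{lemma}[Supporting Lines]\label{lem:node}
Every node $x$ satisfies $|\rho_x-\rho(\pi_x)|\le\delta$, $|\Lambda_x-\Lambda(\pi_x)|\le3\delta$, and
\begin{equation}\label{eq:support}
\rho(\pi)\le\rho_x+w_x\bigl(z(\pi)-z_x\bigr)+\delta\qquad\text{for all }\pi .
\end{equation}
Any two nodes satisfy $S(x,x')\ge-4\delta$.
\end{lemma}

\begin{proof}
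The first two bounds follow from Definition~\ref{def:acc}. Outputs of $\mathrm{Solve}$ are certified with $\Delta=12\zeta$ by Lemma~\ref{lem:solve}. We have $|g_w-g_{w'}|\le2|w-w'|$, so the two policies entering the interpolation step are both certified for the left weight with $\Delta=14\zeta$. By Lemma~\ref{lem:interp} and \eqref{eq:cert}, every node therefore satisfies
\[
\sup_\pi J_{w_x}(\pi)\le J_{w_x}(\pi_x)+644\,\tm\zeta\le\rho_x-w_xz_x+\delta ,
\]
which is \eqref{eq:support}. Taking $\pi=\pi_{x'}$ gives $\rho_{x'}-w_xz_{x'}\le\rho_x-w_xz_x+2\delta$. Adding the same inequality with $x$ and $x'$ exchanged gives $S(x,x')\ge-4\delta$.
\end{proof}

Call a node $x$ \emph{leading} if it is rejected and $z(\pi)<z_x$ for every feasible $\pi$. By \eqref{eq:support}, a leading node satisfies
\begin{equation}\label{eq:lead}
v(\alpha)\le\rho_x+\delta .
\end{equation}
The next lemma shows that the search never passes a feasible policy.

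\begin{lemma}[Safe Advance]\label{lem:advance}
(a) A rejected node of weight $0$ is leading. (b) If $x$ is leading, $x'$ is rejected, $w_{x'}\ge w_x$ and $3S(x,x')\le e_x$, then $x'$ is leading. (c) No node of weight $1$ is leading.
\end{lemma}

\begin{proof}
(a) By \eqref{eq:support}, $\rho(\pi)\le\rho_x+\delta$ for all $\pi$. If $z(\pi)\ge z_x$, then \eqref{eq:phi} gives $\Lambda(\pi)\ge\Lambda_x-3\delta>\alpha$.

(b) Suppose that a feasible $\pi$ has $z(\pi)\ge z_{x'}$. Since $z(\pi)<z_x$, we can write $z(\pi)=(1-q)z_x+qz_{x'}$ with $q\in(0,1]$, and $S=S(x,x')\ge0$. Average \eqref{eq:support} for $x$ and $x'$ with weights $1-q$ and $q$. This gives
\[
\rho(\pi)\le(1-q)\rho_x+q\rho_{x'}+q(1-q)S+\delta .
\]
Since $\phi$ is increasing, $3$-Lipschitz and convex,
\[
\phi(\rho(\pi))\le(1-q)\phi(\rho_x)+q\phi(\rho_{x'})+3q(1-q)S+3\delta .
\]
By \eqref{eq:phi} and $3S\le e_x$,
\[
\Lambda(\pi)-\alpha\ge(1-q)e_x+qe_{x'}-3q(1-q)S\ge(1-q)^2e_x+qe_{x'}>0,
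\]
which contradicts feasibility.

(c) Suppose that $x$ is leading with $w_x=1$, and take a feasible $\pi$. Then \eqref{eq:support} reads $\eta(\pi)\ge\eta_x-\delta$, and \eqref{eq:lead} gives $\rho(\pi)\le\rho_x+\delta$. Hence $\Lambda(\pi)\ge\Lambda_x-3\delta>\alpha$, a contradiction.
\end{proof}

By (a) and (b), the node $x$ in the main loop is always leading. By (c), the stack is never empty. We now count the splits, which is where $L_\epsilon$ enters.

\begin{lemma}[Number of Splits]\label{lem:count}
The main loop makes at most $2\lceil\log_2(1/\zeta)\rceil+4\sqrt A$ splits, where $A=8(1+3L_\epsilon)\log(1/\delta)$.
\end{lemma}

\begin{proof}
The loop is a left-to-right depth-first traversal of dyadic subintervals of $[0,1]$. Each interval is split at most once, and each weight carries at most one node. Say that a split of $(x,x')$ has level $i$ if $w_{x'}-w_x=2^{-i}$. Only levels $0\le i<\log_2(1/\zeta)$ occur.

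The loop never advances to an accepted node. After a split with $x'$ accepted, all later intervals therefore lie inside the split interval. So each level has at most one such split.

Now consider a split of level $i$ with $x'$ rejected, and write $S=S(x,x')$. Then $3S>e_x>24\delta$, so $S>8\delta$. Define the potential
\[
\Psi_x=z_x-\alpha-\phi(v(\alpha))=e_x+3\delta+\phi(\rho_x)-\phi(v(\alpha)).
\]
Since $x$ is leading, \eqref{eq:lead} gives $\Psi_x\ge e_x$, and so
\begin{equation}\label{eq:range}
24\delta\le\Psi_x\le2 .
\end{equation}
Next, $\Lambda(\pi_x)\le\alpha+e_x+6\delta$ and $e_x+6\delta\ge30\delta=\epsilon$. The definition of $L_\epsilon$ gives $\rho_x\le v(\alpha)+L_\epsilon(e_x+6\delta)+\delta$. Therefore
\begin{equation}\label{eq:pot}
\Psi_x\le(1+3L_\epsilon)(e_x+6\delta)\le4(1+3L_\epsilon)S .
\end{equation}

Let $\tilde x$ be the left node of the next split of this kind at level $i$, if there is one. Either $\tilde x=x'$ or $w_{\tilde x}-w_{x'}\ge2^{-i}$. In both cases Lemma~\ref{lem:node} gives $z_{\tilde x}-z_{x'}\le4\delta\,2^i\le2^{i-1}S$. Since $z_x-z_{x'}=2^iS$, inequality \eqref{eq:pot} yields
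\[
\Psi_{\tilde x}\le\Psi_x-2^{i-1}S\le\Psi_x\exp\Bigl(-\frac{2^i}{8(1+3L_\epsilon)}\Bigr).
\]
By \eqref{eq:range}, level $i$ has at most $1+2^{-i}A$ splits of this kind. It also has at most $2^i$ intervals. The lemma follows from $\sum_{i\ge0}\min\{2^i,2^{-i}A\}\le4\sqrt A$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\textbf{Part 1: number of evaluations.} Every pass through the main loop except the last pushes or pops a node, so the loop ends by Lemma~\ref{lem:count}. The same lemma shows that $\mathrm{Solve}$ is called $\cO(\iota+\sqrt{L_\epsilon\iota})$ times. Each call makes $\cO(\tm^2\ell\iota)$ evaluations, and the interpolation step makes $\cO(\iota)$ more. This proves \eqref{eq:K}.

\textbf{Part 2: quality of the output.} If the algorithm returns in its first line, then $\rho(\pi_x)\ge v(\alpha)-2\delta$ by Lemma~\ref{lem:node}.

Otherwise, on leaving the main loop we have $3S(x,x')\le6\zeta<e_x$. The algorithm did not advance, so $x'$ is accepted. During the interpolation step, the node at $q_+$ remains accepted. The node at $q_-$ remains leading, by Lemma~\ref{lem:advance}(b) with $S=0$. Thus $\rho(\pi^{q_-})\ge v(\alpha)-2\delta$ by \eqref{eq:lead}. The performance difference identity $\rho(\pi')-\rho(\pi)=\nu_{\pi'}(\la\pi'-\pi,Q^\pi\ra)$ and \eqref{eq:mix} give, at termination,
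\[
|\rho(\pi^{q_+})-\rho(\pi^{q_-})|\le6\tm\zeta\le\delta .
\]
Hence $\rho(\widehat\pi)\ge v(\alpha)-3\delta$.

In both cases $\widehat\pi$ belongs to an accepted node, so $\Lambda(\widehat\pi)\le\alpha+30\delta=\alpha+\epsilon$.
\end{proof}

Bounding $L_\epsilon$ gives the rates announced in the introduction.

\begin{corollary}[Rates]\label{cor:rates}
Fix an MDP that satisfies Assumption~\ref{as:mix}, and suppose that all evaluations are accurate.
\begin{enumerate}
\item[(i)] If a saddle point \eqref{eq:saddle} exists, then $L\le\lambda^*$. If also some policy has variance at most $\alpha-\xi$ with $\xi>0$, then $L\le1/\xi$.
\item[(ii)] For every $\bar L>0$, the feasible thresholds with $L(\alpha)>\bar L$ have Lebesgue outer measure at most $10/\bar L$. In particular, $L(\alpha)<\infty$ for almost every feasible $\alpha$.
\item[(iii)] If $L<\infty$, then $K=\cO(\log^2(1/\epsilon))$ as $\epsilon\to0$, which is the rate $\exp(-\Omega(\sqrt K))$. For every feasible $\alpha$, we have $K=\tO(\epsilon^{-1/2})$, which is the rate $\tO(1/K^2)$.
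\end{enumerate}
\end{corollary}

\begin{proof}
(i) Letting $\lambda\to\infty$ in \eqref{eq:saddle} shows that $\pi^*$ is feasible. Taking $\lambda=0$ and $y=\rho(\pi)$ then gives $\rho(\pi)\le v(\alpha)+\lambda^*(\Lambda(\pi)-\alpha)$ for all $\pi$. Hence $L\le\lambda^*$. For a policy with variance at most $\alpha-\xi$, the same inequality gives $\lambda^*\xi\le1$.

(ii) Each such $\alpha$ is the center of an interval $[\alpha-x,\alpha+x]$ across which $v$ increases by more than $\bar Lx$. In particular $x<1/\bar L$. The Vitali covering lemma gives a disjoint subfamily whose fivefold dilations cover all these thresholds. Since $v$ is nondecreasing with values in $[0,1]$, the radii in the subfamily sum to at most $1/\bar L$.

(iii) Substitute $L_\epsilon\le\min\{L,1/\epsilon\}$ in \eqref{eq:K}.
\end{proof}

We next combine the theorem with the sampled critics.

\begin{corollary}[Sampled Critics]\label{cor:sample}
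Suppose that Assumption~\ref{as:mix} holds and that $\alpha$ is feasible. Let $\eapp^2\le c\zeta^2/\Gamma$ for a small absolute constant $c$, and let $K$ be the bound \eqref{eq:K}. The conclusions of Theorem~\ref{thm:main} hold with probability at least $1-4Kp$, using at most $3nTK$ transitions of one trajectory, in each of the following cases:
\begin{enumerate}
\item[(i)] least squares, with a batch size $T=\tO(\Gamma\bar B^2\tm^2\epsilon^{-2}\log(\cN/p))$;
\item[(ii)] SGD, with $\bar B\elin\le c\zeta^2/\Gamma$ and a batch size $T=\tO(\Gamma^2\bar B^2(DG+\bar B)^2\tm^4\epsilon^{-4})$.
\end{enumerate}
\end{corollary}

\begin{proof}
By Lemmas~\ref{lem:est}, \ref{lem:critic} and \ref{lem:cover}, each evaluation is accurate with probability at least $1-4p$ given the past. Consider the run in which every inaccurate answer is replaced by the exact one. Theorem~\ref{thm:main} applies to that run, and it agrees with the actual run with probability at least $1-4Kp$.
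\end{proof}

If $L$ and $C_0$ are finite, sufficiently wide networks trained by SGD thus use $\tO(\epsilon^{-4})$ transitions. The parameter choice in \cite{zhong} prescribes $\Omega(\epsilon^{-8})$ samples. The coefficient $C_0$ covers all policies, whereas the density ratios in \cite{zhong} compare the optimal policy with the iterates, so these two sample counts hold under different conditions. With no density ratio bound at all, our sample size is still polynomial in $1/\epsilon$ by \eqref{eq:Gamma}, with a degree that depends on $\tm\log|\cA|$. The bound on $K$ does not involve $C_0$.

\subsection{Exact Feasibility Under the Slater Condition}

At almost every strictly feasible threshold, the constraint violation can be removed.

\begin{corollary}[Zero Violation]
Suppose that Assumption~\ref{as:mix} holds, that all evaluations are accurate, and that some policy has variance at most $\alpha-\xi$ with $\xi>0$. Let $L'=\sup_{x\ne0}|v(\alpha+x)-v(\alpha)|/|x|$, which is finite for almost every $\alpha$. For $\epsilon\le\xi$, FSAC run with threshold $\alpha-\epsilon$ returns a policy with
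\[
\Lambda(\widehat\pi)\le\alpha,\qquad\rho(\widehat\pi)\ge v(\alpha)-(1+L')\epsilon,
\]
and \eqref{eq:K} holds with $L'$ in place of $L_\epsilon$.
\end{corollary}

\begin{proof}
The bounded monotone function $v$ is differentiable almost everywhere, and $L'<\infty$ wherever it is. The threshold $\alpha-\epsilon$ is feasible, and $v(\alpha-\epsilon)\ge v(\alpha)-L'\epsilon$. For $x\ge\epsilon$, we have $v(\alpha-\epsilon+x)-v(\alpha-\epsilon)\le L'(x-\epsilon)+L'\epsilon$. Hence $L_\epsilon(\alpha-\epsilon)\le L'$, and Theorem~\ref{thm:main} gives the claim.
\end{proof}

\subsection{A Matching Lower Bound}

Consider randomized algorithms that know $\cS$, $\cA$, $r$, $\alpha$ and $\epsilon$, and that learn about $P$ only through exact evaluations $(\rho(\pi),\eta(\pi),Q^\pi,W^\pi)$ of adaptively chosen policies. This class contains \eqref{eq:varac} and FSAC with an exact critic.

\begin{theorem}[Lower Bound]\label{thm:lower}
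Let $\kappa=\min\{\bar L,1/(2\epsilon)\}\ge400^2$. Suppose that such an algorithm makes at most $K$ evaluations. Suppose also that, on every finite, strictly feasible instance with $|\cA|=2$, $\tm=1$ and $L\le\bar L$, it returns a policy with $\Lambda(\widehat\pi)\le\alpha+\epsilon$ with probability at least $2/3$. Then $K+1=\Omega(\sqrt\kappa/\log\kappa)$.
\end{theorem}

The proof is in Appendix~\ref{app:lower}. It hides one shallow dip in a frontier along which the variance is otherwise almost constant. The theorem bounds the number of evaluations and makes no claim about the number of samples.

\section{Risk-Sensitive RL with Linear Function Approximation}\label{sec:linear}

Let $\cU=\{\theta^\top\varphi:\|\theta\|_2\le R\}$ for a feature map $\varphi:\cS\times\cA\to\RR^d$ with $\|\varphi\|_2\le1$. Algorithm~\ref{alg} is unchanged, and least squares is now a convex program.

\begin{corollary}
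Under the hypotheses of Corollary~\ref{cor:sample}, FSAC with linear least-squares critics attains the conclusions of Theorem~\ref{thm:main} with probability at least $1-4Kp$ from
\[
\tO\Bigl(\Gamma\,d\,(R+\tm)^2\,\tm^5\,\bigl(1+\sqrt{L_\epsilon}\bigr)\,\epsilon^{-2}\Bigr)
\]
transitions. If $L$ and $C_0$ are finite, this is $\tO(\epsilon^{-2})$.
\end{corollary}

\begin{proof}
Apply Corollary~\ref{cor:sample}(i) with $B=R$ and $\log\cN\le d\log(1+2RT)$.
\end{proof}

\section{Conclusion}\label{sec:con}

Up to logarithms, the number of policy evaluations needed for variance-constrained control is the square root of the sensitivity of the optimal value, capped at $\epsilon^{-1/2}$. The sensitivity is finite whenever a saddle point exists, and also for almost every threshold. In those cases $\cO(\log^2(1/\epsilon))$ evaluations suffice. We leave open whether $\cO(\log(1/\epsilon))$ evaluations suffice, and what the best dependence on the mixing time is.

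\appendix

\section{Proof of Proposition~\ref{prop:trap}}\label{app:trap}

There are two states. Whatever the current state and action, the next state is the first with probability $1/9$. In the first state every action has reward $1$. In the second, one action $a^*$ has reward $1$ and the others have reward $0$. Take
\[
|\cA|\ge1+3\exp\bigl((126\beta_2+1)/\beta_1\bigr).
\]
If $\pi$ plays $a^*$ with probability $q$ in the second state, then $\rho=\eta=(1+8q)/9$, $\Lambda=\rho(1-\rho)$ and $Q^\pi=W^\pi=r-\rho$. The policy $\pi^*$ with $q=1$ has mean $1$ and variance $0$. The triple $(0,\pi^*,1)$ satisfies \eqref{eq:saddle}, because $\rho(\pi)\le1\le1+\lambda\alpha$. The contraction condition of \cite{zhong} holds with $\beta_\pi=0$.

Under \eqref{eq:varac}, the log-odds of $q_k$ start at $-\log(|\cA|-1)$ and change at step $k$ by
\[
\frac{1-\lambda_k(1-2\rho(\pi_k))}{\beta_1\sqrt K}.
\]
We show by induction that $q_k\le1/4$. This holds for $k=0$. As long as it holds, $\rho(\pi_k)\in[1/9,1/3]$ and $\Lambda(\pi_k)-\alpha\ge8/81-1/20>1/21$. Hence $\lambda_k\ge\min\{N,k/(42\beta_2\sqrt K)\}$, and at most $126\beta_2\sqrt K+1$ steps have $\lambda_k<3$. Each of these raises the log-odds by at most $1/(\beta_1\sqrt K)$, and steps with $\lambda_k\ge3$ do not raise them. The total increase is at most $(126\beta_2+1)/\beta_1$. So the log-odds stay at most $-\log3$, and $q_{k+1}\le1/4$. Both claimed bounds follow. \qed

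\section{Proof of Proposition~\ref{prop:mix}}\label{app:mix}

The closed convex hull $\cK$ of the measures $P(\cdot\,|\,s,a)$ is compact in total variation. Each $P_\pi$ maps distributions into $\cK$. Hence $\mu\mapsto\mu P_\pi$ is a compact operator of norm at most one on the complex measures of total mass zero.

Suppose that $\mu P_\pi=c\mu$ for such a measure, with $|c|=1$. Then $|\mu|\le|\mu|P_\pi$, and the two sides have equal mass, so $|\mu|$ is a multiple of $\nu_\pi$. Write $d\mu=f\,d\nu_\pi$, where $f$ is bounded and has mean zero. With $\bar f$ the complex conjugate,
\[
\nu_\pi(|f|^2)=|\mu P_\pi(\bar f)|=|\nu_\pi(f\,P_\pi\bar f)|\le\beta_\pi\,\nu_\pi(|f|^2),
\]
so $\mu=0$. The spectral radius is therefore less than one. It follows that
\[
d_t(\pi)=\sup_{\mu,\mu'\in\cK}\|\mu P_\pi^t-\mu'P_\pi^t\|_{\rm TV}
\]
decreases to zero for each $\pi$.

Since $\cK$ is separable, it has a dominating probability measure $\mu_0$, and $d_t(\pi)$ depends on $\pi$ only up to $\mu_0$-null sets. The policies form a compact metrizable subset of $L^\infty(\mu_0)^{\cA}$ in the weak-$*$ topology. If $\pi_j\to\pi$ in this topology and $\mu\in\cK$, then $\mu P_{\pi_j}\to\mu P_\pi$ setwise. The convergence holds in total variation because $\cK$ is compact. It is uniform in $\mu\in\cK$ because the maps are nonexpansive. Thus each $d_t$ is continuous. By Dini's theorem, $\sup_\pi d_t(\pi)\le1/4$ for some $t$, and we may take $\tm=t+1$. \qed

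\section{Proofs for Sections~\ref{sec:est} and~\ref{sec:comp}}\label{app:critic}

\begin{proof}[Proof of Lemma~\ref{lem:est}]
Write $n=1+j\tm$, so that $4^{-j}\le p/(3\tm T)$. By \eqref{eq:mix}, the law of $s$ in each block, given the past, is within $4^{-j}$ of $\nu_0$. Coupling block by block fails with probability at most $T4^{-j}\le p$.

For $t\ge1$, we have $|\EE[r_t\,|\,s,a]-\rho(\pi)|\le4^{-\lfloor(t-1)/\tm\rfloor}$. Hence
\[
|\EE[Y\,|\,s,a]-Q^\pi(s,a)|\le2\sum_{t\ge n}4^{-\lfloor(t-1)/\tm\rfloor}=\tfrac83\tm4^{-j}\le1/T,
\]
and $|\EE r_{2n-1}-\rho(\pi)|\le1/T$. The same bounds hold for squared rewards. Hoeffding's inequality gives the last claim.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:critic}]
Let $u^*=\EE[Y\,|\,s,a]$, and let $\|\cdot\|$ be the norm of $L^2(\sigma_0)$. Clipping does not increase the distance to $Q^\pi$, and $|u^*-Q^\pi|\le1/T$. It thus suffices to bound the distance from the unclipped fit to $u^*$. Note that $|Y|\le n$.

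\emph{Least squares.} For $u\in\cU$, let $Z_u=(u-Y)^2-(u^*-Y)^2$. Then $\EE Z_u=\|u-u^*\|^2$, $|Z_u|\le3\bar B^2$ and $\EE Z_u^2\le9\bar B^2\EE Z_u$. Apply Bernstein's inequality on the net, and then pass from the net to $\cU$. With probability at least $1-p$, the empirical mean of every $Z_u$ is within $\frac12\EE Z_u+\cO(\bar B^2\log(\cN/p)/T)$ of $\EE Z_u$. The empirical minimizer $\widehat u$ therefore satisfies
\[
\|\widehat u-u^*\|^2\le3\inf_{u\in\cU}\|u-u^*\|^2+\cO\bigl(\bar B^2\log(\cN/p)/T\bigr).
\]

\emph{SGD.} Fix $\theta\in\Theta$. Let $\theta_i$ be the iterates, let $l_i$ be the loss on block $i$, and let $d_i=\nabla l_i(\theta_i)$, so that $\|d_i\|_2\le\bar BG$. Telescoping $\|\theta_i-\theta\|_2^2$ gives $\sum_id_i^\top(\theta_i-\theta)\le D\bar BG\sqrt T$. Convexity of the square gives $l_i(\theta_i)-l_i(\theta)\le d_i^\top(\theta_i-\theta)+\bar B\elin$. The losses lie in $[0,\bar B^2]$. By the Azuma--Hoeffding inequality, with probability at least $1-p$,
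\[
\frac1T\sum_i\|u_{\theta_i}-u^*\|^2\le\|u_\theta-u^*\|^2+\cO\Bigl(\bar B\elin+\bar B(DG+\bar B)\sqrt{\log(1/p)/T}\Bigr).
\]
Expanding each $u_{\theta_i}$ around the average parameter $\bar\theta$ shows that $|u_{\bar\theta}-T^{-1}\sum_iu_{\theta_i}|\le\elin$. By Jensen's inequality, $\|u_{\bar\theta}-u^*\|^2$ exceeds the left side above by at most $2\bar B\elin$. Choosing $\theta$ to minimize $\|u_\theta-u^*\|$ finishes the proof.
\end{proof}

\noindent{\bf The bound on $B$ for wide networks.} Fix $d,H,R$. With probability tending to one, every initial weight matrix has spectral norm at most $3\sqrt m$. Then $x^{(H)}$ has norm at most $3^H$ and is $3^H$-Lipschitz in the input. Apply Hoeffding's inequality to the signs $b$ on an $m^{-1/2}$-net of the unit sphere. Since $\|b\|_2=\sqrt m$, this gives $|b^\top x^{(H)}|=\cO(\sqrt{\log m})$ for all inputs at initialization. The gradient bound extends this estimate to all of $\Theta$.

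\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Let $f=\max F^2$. Then $f\le36\tm^2$ and $\nu_0(f)\le|\cA|\zeta^2/\Gamma$. If $\Gamma=|\cA|C_0$, the claim is immediate.

Otherwise, take $\mu\in\cM$ formed with $t$ kernels. If $t\ge j_0\tm$, then $\mu(f)\le36\tm^22^{-j_0}\le\zeta^2/2$. If $t<j_0\tm$, replace $\nu_\pi$ in the definition of $\mu$ by $\nu_0P_\pi^{j_0\tm}$. This changes $\mu(f)$ by at most $36\tm^24^{-j_0}\le\zeta^2/2$. Every policy kernel is at most $|\cA|P_{\pi_0}$, so the new measure is at most $|\cA|^{2j_0\tm}\nu_0$. Its integral of $f$ is then at most $\zeta^2/2$.
\end{proof}

\section{Proofs for Section~\ref{sec:prop}}\label{app:prop}

We first show that the Poisson equation is stable in the seminorm $\|\cdot\|_*$.

\begin{lemma}\label{lem:poisson}
For every bounded function $h$, policy $\pi$ and constant $c$,
\[
\|\osc Ph\|_*\le10\,\tm\,\|h-P_\pi h-c\|_* .
\]
\end{lemma}

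\begin{proof}
Let $f=h-P_\pi h-c$. Let $\pi_+$ and $\pi_-$ be deterministic policies that maximize and minimize $Ph(s,\cdot)$. We have $h=\sum_{t<k}P_\pi^tf+kc+P_\pi^kh$. Apply $P_{\pi_+}-P_{\pi_-}$ and let $k\to\infty$. By \eqref{eq:mix},
\[
\osc Ph=\sum_{t\ge0}f^{(t)},\qquad f^{(t)}=(P_{\pi_+}-P_{\pi_-})P_\pi^tf .
\]
For distributions $\mu_+$ and $\mu_-$, the Cauchy--Schwarz inequality gives
\[
|\mu_+(f)-\mu_-(f)|^2\le2\|\mu_+-\mu_-\|_{\rm TV}\,(\mu_++\mu_-)(f^2).
\]
With $j=\lfloor t/\tm\rfloor$, we get $(f^{(t)})^2\le2\cdot4^{-j}(P_{\pi_+}+P_{\pi_-})P_\pi^t(f^2)$ at every state. If $\mu\in\cM$, then $2^{-(t+1)/\tm}\mu P_{\pi_\pm}P_\pi^t\in\cM$, and $(t+1)/\tm\le j+1$. Hence $\|f^{(t)}\|_*^2\le8\cdot2^{-j}\|f\|_*^2$. Summing the norms over $t$ gives the factor $\sqrt8\,\tm/(1-2^{-1/2})\le10\tm$.
\end{proof}

The next lemma concerns one state at a time and holds for arbitrary critic outputs.

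\begin{lemma}\label{lem:hedge}
Let $\bar h_0=0$ and $\bar h_{k+1}=(1-\gamma)\bar h_k+\gamma\la\pi_k,\bar G_k\ra$. At every state, both $\max f_k$ and $\la\pi_k,f_k\ra$ are within $4\ell\tau_k$ of $\bar h_k$.
\end{lemma}

\begin{proof}
Define
\[
\Phi_\tau(f)=\tau\log\la\pi_0,e^{f/\tau}\ra=\max_\pi\bigl\{\la\pi,f\ra-\tau\,\mathrm{KL}(\pi\,\|\,\pi_0)\bigr\}.
\]
The divergence lies in $[0,\ell]$. So $\Phi_\tau(f)$ is $\ell$-Lipschitz in $\tau$, and
\begin{equation}\label{eq:sandwich}
\Phi_{\tau_k}(f_k)\le\la\pi_k,f_k\ra\le\max f_k\le\Phi_{\tau_k}(f_k)+\ell\tau_k .
\end{equation}
It suffices to show that $R_k=\Phi_{\tau_k}(f_k)-\bar h_k$ satisfies $|R_k|\le3\ell\tau_k$. We have $R_0=0$, and
\[
\Phi_{\tau_k}(f_{k+1})-\Phi_{\tau_k}(f_k)=\tau_k\log\bigl\la\pi_k,e^{\gamma(\bar G_k-f_k)/\tau_k}\bigr\ra=\gamma\la\pi_k,\bar G_k-f_k\ra+b
\]
for some $b\in[0,b_k]$. Indeed, $b\ge0$ by Jensen's inequality, $b\le\gamma D_k$ by bounding the exponent by its maximum, and $b\le\gamma^2D_k^2/\tau_k$ by Hoeffding's lemma. Therefore
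\[
\Phi_{\tau_k}(f_{k+1})-\bar h_{k+1}=(1-\gamma)R_k+\gamma\bigl(\Phi_{\tau_k}(f_k)-\la\pi_k,f_k\ra\bigr)+b .
\]
Replacing $\tau_k$ by $\tau_{k+1}$ on the left changes it by at most $\gamma\ell\tau_k/2+b_k$. By \eqref{eq:sandwich} and induction,
\[
|R_{k+1}|\le3(1-\gamma)\ell\tau_k+\tfrac32\gamma\ell\tau_k+2b_k\le3\ell\tau_{k+1}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:solve}]
Let $G_k=(1-w)Q^{\pi_k}-wW^{\pi_k}$ and $V_k=\la\pi_k,G_k\ra$. The Bellman equation reads $G_k=g_w-J_w(\pi_k)+PV_k$. Starting from $h_0=0$ and $c_0=0$, define
\[
h_{k+1}=(1-\gamma)h_k+\gamma V_k,\qquad c_{k+1}=(1-\gamma)c_k+\gamma J_w(\pi_k),\qquad F_k=g_w+Ph_k-c_k .
\]
Then $F_{k+1}=(1-\gamma)F_k+\gamma G_k$ and $|F_0|\le1$. Put $y_k=(1-\gamma/4)^k+\zeta$. Since $\|\bar G_k-G_k\|_*\le\zeta$,
\begin{equation}\label{eq:track}
\|f_k-F_k\|_*\le y_k,\qquad\|\bar h_k-h_k\|_*\le y_k .
\end{equation}

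We prove by induction that $\|\ell\tau_k\|_*\le y_k$. This holds for $k=0$. Assume it for $k$. Lemma~\ref{lem:hedge} and \eqref{eq:track} give
\begin{equation}\label{eq:resid}
\|\max F_k-h_k\|_*\le6y_k,\qquad\|\la\pi_k,F_k\ra-h_k\|_*\le6y_k .
\end{equation}
The function $h=V_k-h_k$ satisfies
\[
h-P_{\pi_k}h=\la\pi_k,F_k\ra-h_k+c_k-J_w(\pi_k),
\]
and $G_k-F_k$ equals $Ph$ plus a constant. Lemma~\ref{lem:poisson} gives $\|\osc(G_k-F_k)\|_*\le60\tm y_k$. Hence
\[
\|D_k\|_*\le60\tm y_k+2\zeta+2y_k\le64\tm y_k .
\]
By \eqref{eq:actor}, $\tau_kb_k\le\gamma^2D_k^2$ and $b_k^2\le\gamma^2D_k^2$. At every state we thus have
\[
(\ell\tau_{k+1})^2\le(1-\gamma/2)^2(\ell\tau_k)^2+3\ell\gamma^2D_k^2 .
\]
Integrate against $\mu\in\cM$ and use $3\cdot64^2\ell\tm^2\gamma=3/8$. This gives
\[
\|\ell\tau_{k+1}\|_*^2\le\bigl((1-\gamma/2)^2+3\gamma/8\bigr)y_k^2\le(1-\gamma/4)^2y_k^2\le y_{k+1}^2,
\]
which completes the induction. For $k=\lceil4\iota/\gamma\rceil$ we have $y_k\le2\zeta$, and \eqref{eq:resid} is the claim.
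\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:interp}]
Let $(h^\pm,c^\pm,F^\pm)$ certify $\pi^\pm$. Put $h=h^+-h^-$ and $F=F^+-F^-$, so that $F$ equals $Ph$ plus a constant. At each state, $\max F^+-\max F^-$ lies between $\min_aF$ and $\max_aF$. By randomizing between a minimizing and a maximizing action, we obtain a policy $\tilde\pi$ with $\la\tilde\pi,F\ra=\max F^+-\max F^-$. The two certificates give $\|h-\la\tilde\pi,F\ra\|_*\le2\Delta$. Lemma~\ref{lem:poisson}, applied to $\tilde\pi$, then gives $\|\osc F\|_*\le20\tm\Delta$. Now
\[
\la\pi^+,F^-\ra-h^-=\bigl(\la\pi^+,F^+\ra-h^+\bigr)+\bigl(h-\la\tilde\pi,F\ra\bigr)+\la\tilde\pi-\pi^+,F\ra ,
\]
and the right side has seminorm at most $\Delta+2\Delta+20\tm\Delta\le23\tm\Delta$. So the single pair $(h^-,c^-)$ certifies both policies with residual $23\tm\Delta$. By the triangle inequality it certifies all their mixtures.
\end{proof}

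\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\noindent\textbf{Part 1: the instances.} Let $I=\lfloor\sqrt\kappa/40\rfloor\ge10$ and $n=4I$. Take $\cS=\{0,\dots,n-1\}$, $\cA=\{0,1\}$ and $r=X/(2n)$, where $X=s+na$. Given $\omega=(\omega_0,\dots,\omega_{I-1})$ with $\|\omega\|_\infty<1/3$, the next state is drawn, independently of $(s,a)$, from
\[
\mu(4j+i)=(1+\omega_jb_i)/n,\qquad(b_0,b_1,b_2,b_3)=(1,-3,3,-1).
\]
Then $\tm=1$, $Q^\pi=r-\rho(\pi)$ and $W^\pi=r^2-\eta(\pi)$. An evaluation therefore reveals only the values of two known affine functions of $\omega$.

The vector $b$ annihilates polynomials of degree at most two, so $\EE s$ and $\EE s^2$ do not depend on $\omega$. Moreover,
\[
\EE X=\EE s+n\sum_s\mu(s)\pi(1|s),\qquad\EE X^2=\EE s^2+n\sum_s\mu(s)\pi(1|s)(2s+n).
\]
For a given mean, the second moment is smallest when action $1$ is assigned to the lowest states first. Let \emph{vertex} $k\in\{0,\dots,n\}$ be the policy that plays action $1$ exactly when $s<k$. The least second moment is then piecewise linear in the mean, with breaks at the vertices. Hence the least variance $\psi(\rho)$ among policies of mean $\rho$ is continuous, and it is concave between consecutive vertices.

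Let $m_k$ and $V_k$ be the mean and variance of $X$ at vertex $k$. For $k=4j+i$ with $0\le i\le4$, we have $m_k=k+(n-1)/2+\omega_jc_i$, where $(c_0,\dots,c_4)=(0,1,-2,1,0)$. Thus, for $i\le3$,
\[
V_{k+1}-V_k=(m_{k+1}-m_k)(2k+n-m_k-m_{k+1})=-(1+\omega_jb_i)\,\omega_j\,(c_i+c_{i+1}).
\]
Summing, we find that for $i=0,\dots,4$ the differences $V_{4j+i}-V_0$ are
\begin{equation}\label{eq:vertices}
0,\qquad-\omega_j-\omega_j^2,\qquad-4\omega_j^2,\qquad\omega_j-\omega_j^2,\qquad0 .
\end{equation}
Here $V_0=(n^2-1)/12$. Set
\[
\alpha=\frac{V_0-0.09}{4n^2},\qquad g=\frac{0.04}{4n^2}=\frac1{(40I)^2}.
\]
Then $1/g\le\bar L$ and $\epsilon<g$.

Call $\omega$ \emph{good for $j$} if $\|\omega-0.1\,\mathbf e_j\|_\infty\le0.01$, where $\mathbf e_j$ is a coordinate vector. For such $\omega$, \eqref{eq:vertices} shows that vertex $4j+1$ has $\Lambda<\alpha$ and every other vertex has $\Lambda\ge\alpha+g$. The instance is thus strictly feasible. By concavity, any policy with $\Lambda<\alpha+g$ has $m_{4j}<\EE X<m_{4j+2}$. The numbers $m_0,m_4,m_8,\dots$ do not depend on $\omega$, so the mean of such a policy determines $j$.

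The value $v(\alpha)$ lies between the means of vertices $4j+1$ and $4j+2$, and $\psi(v(\alpha))=\alpha$. Concavity on this segment, and the bound $\psi\ge\alpha+g$ beyond it, give $\psi(\rho)\ge\alpha+g(\rho-v(\alpha))$ for all attainable $\rho\ge v(\alpha)$. Hence $L\le1/g\le\bar L$, and the algorithm's guarantee applies to every good $\omega$.

\medskip
\noindent\textbf{Part 2: the information bound.} Draw $j$ uniformly, and let $\omega=0.1\,\mathbf e_j+\sigma Z$, where $Z$ is standard Gaussian in $\RR^I$ and $\sigma=0.01/\sqrt{2\log(20I)}$. By a union bound, $\omega$ is good for $j$ with probability at least $0.9$. Answer evaluations by the affine formulas above for every $\omega$. On inconsistent answers, let the algorithm stop with an arbitrary policy. After it stops, measure the mean of its output. This procedure makes $M=2K+1$ adaptive linear measurements of $\omega$, and it identifies $j$ with probability at least $0.9\cdot2/3=0.6$.

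If $M\ge I$, we are done. Otherwise, by Gram--Schmidt, we may assume that the measurement vectors $a_1,\dots,a_M$ are orthonormal. Let $\PP_j$ be the law of the transcript given $j$, and let $\PP$ be its law when $\omega=\sigma Z$. Given the past, the $t$-th answer is $N(0,\sigma^2)$ under $\PP$ and $N(0.1a_{t,j},\sigma^2)$ under $\PP_j$. The chain rule gives
\[
\frac1I\sum_j\mathrm{KL}(\PP\,\|\,\PP_j)=\frac{0.01}{2\sigma^2I}\,\EE_{\PP}\sum_{t=1}^M\|a_t\|_2^2=\frac{100M\log(20I)}I .
\]
By Pinsker's and Jensen's inequalities,
\[
0.6\le\frac1I+\sqrt{\frac{50M\log(20I)}{I}} .
\]
Since $I\ge10$, we conclude that $2K+1\ge I/(200\log(20I))$. \qed

\end{document}
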